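# Improving on Model-Assisted Calibration with a Conditionally Independent Ancillary Variable: Minimax Rates for a Categorical Covariate in Two Surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Wang (2026) improve a regression fitted to a small survey by calibrating it to a large survey that lacks an expensive covariate. They assume that the ancillary variables are unrelated to the outcome given the covariates, but their estimators do not exploit this. We determine how much more the assumption allows when the expensive covariate is categorical. Consider a working logistic model with outcome prevalence $\mu\le 1/2$ and one covariate with a fixed number $J$ of non-rare levels. The ancillary variable has $K$ categories and is informative about every contrast of those levels. The level-specific risks are of order $\mu$, are bounded away from one, and differ from $\mu$ by a fraction at most $b$. For simple random samples of sizes $n_1\le n_2$ with $n_1\to\infty$, the squared minimax rate for the slope is

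$$
\min\Big\{b^2,\ \ \frac1{\mu n_1},\ \ \frac1{\mu n_2}+\frac{b^2}{n_1}+\frac{K}{\mu n_1n_2}+\mathbf 1\{J\ge3\}\frac{b^2K}{n_1^2}\Big\},
$$

provided this tends to zero. Without the assumption, no estimator improves on the first two entries. With it, the gain can be unbounded for rare outcomes or weak effects. For a binary covariate this remains true in regimes where the two surveys together cannot learn to predict the covariate. The upper bound extends to complex designs made of independent replicates, with effective sample sizes in place of $n_1$ and $n_2$.

## 1. Introduction

Health surveys often measure an important covariate in only a small internal sample, while a much larger external survey records the outcome and many ancillary variables. The shortage of internal information is most severe for rare outcomes, because the precision of a logistic regression depends on the number of cases. In the application of Lu and Wang (2026), the internal sample contains 146 deaths and the external sample more than 2,000.

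Weight calibration (Lumley et al., 2011) and prediction-powered inference (Angelopoulos et al., 2023) borrow information by correcting the internal estimator with quantities observed in both samples. Lu and Wang develop calibration for two independent complex surveys without requiring a correct outcome model. Their gain for the expensive covariate depends on a predictor fitted to the internal sample, and they propose better prediction as future work. They also assume that the ancillary variables are not associated with the outcome given the covariates. We read this as conditional independence. In their paper it serves only to justify leaving those variables out of the regression.

In the measurement error literature this assumption is called nondifferential error. It underlies the matrix method for small tables (Barron, 1977) and efficient estimation under a parametric outcome model (Robins et al., 1995). It also makes the ancillary variable a two-sample instrument (Angrist and Krueger, 1992). However, a cross-classification of questionnaire items can have far more categories than there are internal respondents.

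The closest results therefore concern many instruments. Zhao et al. (2020) study one regressor and independent Gaussian summary statistics, and their variance formula has the same form as the first three terms of the sum in our rate. They assume that the two samples have comparable precision and that the number of instruments is negligible relative to the squared sample size. Schur et al. (2026) give a cross-fold estimator for several regressors, when the two sample sizes and the number of instrument categories are proportional. A trade-off involving the product of two sample sizes also occurs in likelihood-free testing (Gerber and Polyanskiy, 2024; Gerber et al., 2023). To our knowledge, the minimax rate for the present problem has not been determined.

In this paper, we find that rate jointly in the two sample sizes, the number of ancillary categories, the prevalence and the effect size, under the conditions of Section 2. The two surveys may differ arbitrarily in size, and the ancillary categories may be arbitrarily unbalanced. A covariate with two levels turns out to be strictly easier than one with three. We also show that, without conditional independence, the internal-sample rate cannot be improved, and that even its constant cannot be improved near the null when the categories far outnumber the internal respondents.

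Section 2 gives the model. Section 3 presents the estimator and its rate. Sections 4 and 5 give lower bounds with and without conditional independence. Section 6 works through an example, and Section 7 discusses limitations. Proofs are in the Supplementary Materials.

## 2. Model and Notation

Let $Y$ be binary. The expensive covariate $X$ takes fixed distinct values $x_0,\dots,x_d$, and $J=d+1\ge2$. The ancillary variable $Z$ takes values in $\{1,\dots,K\}$, where $K\ge J$. Let $P$ be the population distribution and $Pg$ the population mean of $g$. The target $\beta=\beta(P)$ is the slope solving

$$
P\big[\{Y-\operatorname{expit}(\beta_0+\beta X)\}(1,X)^\top\big]=0. \tag{1}
$$

The logistic model need not be correct. Corollary 3.2 adds an inexpensive categorical covariate.

Write $\mu=P(Y=1)\le1/2$, $p_j=P(X=x_j)$ and $\mu_j=P(Y=1\mid X=x_j)$. The effect size is $b(P)=\max_j|\mu_j/\mu-1|$. Fix $0<\rho<1$ and $0<c\le1/(2J)$. We use three conditions on the population.

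- **(B.1)** $Y$ and $Z$ are independent given $X$.
- **(B.2)** $\operatorname{Var}[E\{g(X)\mid Z\}]\ge\rho^2\operatorname{Var}\{g(X)\}$ for every function $g$.
- **(B.3)** $p_j\ge c$ and $c\mu\le\mu_j\le1-c$ for all $j$.

Condition (B.2) says that useful predictors exist. It does not say that they can be learned. For $0<b\le1/c$, let $\mathcal P(K,\mu,b)$ contain the distributions with prevalence $\mu$ and $b(P)\le b$ that satisfy (B.1)–(B.3).

The internal sample $s_1$ records $(Y,X,Z)$ and the external sample $s_2$ records $(Y,Z)$. For the upper bound we make two assumptions on the designs.

- **(A.1)** Sample $s_1$ consists of two replicates and $s_2$ of four, all mutually independent.
- **(A.2)** Replicate $l$ of survey $k$ has nonnegative weights. For every function $g$ of its recorded variables, its weighted estimator $\widehat P_{kl}g$ of $Pg$ satisfies
$$E(\widehat P_{kl}g-Pg)^2\le C_0\,Pg^2/\nu_k .$$

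Here $C_0$ is fixed, and $\nu_1\le\nu_2$ are known effective sample sizes. Simple random sampling with replacement gives $\nu_k=n_k$.

The assumptions also cover stratified multistage designs in which each replicate draws primary sampling units (PSUs) independently, with replacement, in every stratum. If the weights are unbiased and no sampled PSU carries more than a fraction $C_0/\nu_k$ of the population weight, then (A.2) follows from the Cauchy–Schwarz inequality within PSUs. Selection may be informative.

Constants $C$ and $c_1>0$ below depend only on $J$, the values $x_j$, $\rho$, $c$ and $C_0$. They may change from line to line.

## 3. Cross-Survey Matching with Microdata of $s_2$

Let $D=(\mathbf 1\{X=x_j\})_{j=1}^d$, $\delta=(\mu_j-\mu_0)_{j=1}^d$ and $1_z=\mathbf 1\{Z=z\}$. Condition (B.1) gives

$$
r_z:=\operatorname{Cov}(Y,1_z)=a_z^\top\delta,\qquad\text{where } a_z:=\operatorname{Cov}(D,1_z). \tag{2}
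$$

For positive weights $\omega_z$, put $S=\sum_z\omega_za_za_z^\top$. Then $\sum_z\omega_za_zr_z=S\delta$ and $\sum_z\omega_zr_z^2=\delta^\top S\delta$. These three sums can be estimated from pairs of respondents who share a category. The pairs are, respectively, both internal, one from each survey, and both external.

---

**Algorithm 1: Cross-survey matching**

**a.** Set $\widehat\mu=\widehat P_{21}Y$. From the first internal replicate, compute the weighted proportions $\widehat p_j$ and the weighted risk differences $\widehat\delta_I$. If $K>\nu_2$, set $\widehat\delta=\widehat\delta_I$ and go to step f.

**b.** Set $\omega_z=(\widehat P_{23}1_z+\widehat P_{24}1_z+1/K)^{-1}$.

**c.** For $l=1,2$, compute
$$
\widehat a_z^{(l)}=\widehat P_{1l}(D1_z)-(\widehat P_{1l}D)(\widehat P_{1l}1_z),\qquad
\widehat r_z^{(l)}=\widehat P_{2l}(Y1_z)-(\widehat P_{2l}Y)(\widehat P_{2l}1_z).
$$
Then form
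$$
S_{XX}=\sum_z\omega_z\widehat a_z^{(1)}\widehat a_z^{(2)\top},\quad
S_{XY}=\sum_z\omega_z\widehat a_z^{(1)}\widehat r_z^{(1)},\quad
S_{YY}=\sum_z\omega_z\widehat r_z^{(1)}\widehat r_z^{(2)} .
$$

**d.** Let $u=\min\{1,\nu_1^{-1/2}+\sqrt K/\nu_1\}$. Obtain $\widetilde S$ by symmetrizing $S_{XX}$ and raising all eigenvalues below $u$ to $u$. Set $\widehat\delta_F=\widetilde S^{-1}S_{XY}$.

**e.** Set $\widehat\delta=\widehat\delta_F$, with two exceptions.
- If $J=2$ and $|S_{XY}|>\lambda:=(\widehat\mu/\nu_2)^{1/2}\{\nu_1^{1/2}+(K/\nu_1)^{1/2}\}$, set $\widehat\delta=S_{YY}/S_{XY}$.
- If $J\ge3$ and $u|S_{XY}|>(\widehat\mu/\nu_1)^{1/2}$, set $\widehat\delta=\widehat\delta_I$.

**f.** With $\widehat\delta_0=0$, put $\widehat\mu_j=\widehat\mu+\widehat\delta_j-\sum_i\widehat p_i\widehat\delta_i$. Let $\widehat\beta_{\rm m}$ solve (1) for the table $(\widehat p_j,\widehat\mu_j)$. Return zero if it is undefined.

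---

Several ingredients are borrowed. Products of independent replicates follow Angrist and Krueger (1995) and Schur et al. (2026). The ratio $S_{YY}/S_{XY}$ is a two-sample version of reverse instrumental variable regression (Hahn and Hausman, 2002). Step b adapts the flattening device of Diakonikolas and Kane (2016).

Define

$$
\epsilon^2(\nu_1,\nu_2)=\min\Big\{\frac1{\mu\nu_1},\ \ \frac1{\mu\nu_2}+\frac{b^2}{\nu_1}+\frac K{\mu\nu_1\nu_2}+\mathbf 1\{J\ge3\}\frac{b^2K}{\nu_1^2}\Big\}. \tag{3}
$$

**Theorem 3.1 (Rate of the matching estimator).** *Consider any sequence of populations $P\in\mathcal P(K,\mu,b)$ and designs satisfying (A.1)–(A.2). The quantities $K,\mu,b,\nu_1,\nu_2$ may all vary. If $\nu_1\to\infty$ and $\epsilon(\nu_1,\nu_2)\to0$, then*
$$
\widehat\beta_{\rm m}-\beta=O_p\{\epsilon(\nu_1,\nu_2)\}.
$$

*Remark.* The algorithm does not need to know $\rho$, $\mu$ or $b$. The theorem allows $\mu\nu_1\to0$, so the internal sample need not contain any cases. It also allows $K\gg\nu_1^2$, where a simple random internal sample need not contain two respondents in the same category.

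*Remark.* Let $q_z=P(Z=z)$. If these proportions are known, step b can be replaced by $\omega_z=(q_z+1/K)^{-1}$. If $\max_zq_z=O(1/K)$, it can be replaced by $\omega_z=K$. In either case two replicates per survey suffice. External microdata need not be released: given the $\widehat a_z^{(l)}$, their holder can return just $\widehat\mu$ and the three sums in step c.

**Corollary 3.2 (An inexpensive covariate).** *Let $X_1$ be recorded in both surveys and have a fixed number of levels, each of probability at least $c$. Give the working model one intercept per level. Suppose that the distribution in level $l$ belongs to $\mathcal P(K,\mu^{(l)},b)$, where $c\mu\le\mu^{(l)}\le\mu\le1/2$. Apply Algorithm 1 within each level, and fit the working model to the combined table, using the internal estimates of the level shares. Under the other conditions of Theorem 3.1, the slope has error $O_p\{\epsilon(\nu_1,\nu_2)\}$.*

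## 4. Lower Bound under Conditional Independence

In Sections 4–6 the surveys are independent simple random samples with replacement, and an estimator is any function of their records. We let $P$ range over probability distributions. For rational $\mu$, those used in the proofs are limits of finite populations in the same class, so the bounds also apply to sufficiently large finite populations.

**Theorem 4.1 (Minimax lower bound).** *For all $1\le n_1\le n_2$, $K\ge J$, $0<\mu\le1/2$ and $0<b\le1/c$,*
$$
\inf_{\widehat\beta}\ \sup_{P\in\mathcal P(K,\mu,b)}\Pr\Big[|\widehat\beta-\beta|\ge c_1\min\{b,\epsilon(n_1,n_2)\}\Big]\ge\frac14 .
$$
*If $\mu b^2n_2\ge n_1$, the supremum may be restricted to $b(P)\ge c_1b$.*

The constant estimator zero has error $O(b)$. Hence $\min\{b,\epsilon(n_1,n_2)\}$ is the minimax rate whenever it tends to zero and $n_1\to\infty$. The last sentence of the theorem shows that the difficulty is not confined to populations with almost no effect.

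The internal-sample estimator has squared rate $1/(\mu n_1)$. Dividing (3) by it gives the following criterion.

**Corollary 4.2 (When the gain is unbounded).** *Suppose $n_1\to\infty$ and $\mu n_1b^2\ge1$. An estimator with error $o_p\{(\mu n_1)^{-1/2}\}$ uniformly over $\mathcal P(K,\mu,b)$ exists if and only if*
$$
\frac{n_1}{n_2}+\mu b^2+\frac K{n_2}+\mathbf 1\{J\ge3\}\frac{\mu b^2K}{n_1}\longrightarrow0 .
$$

*Remark.* For a binary covariate, only the external sample size limits the number of usable categories. The reason is that the two sums involving external respondents estimate $S\delta$ and $\delta^\top S\delta$, which together determine a scalar $\delta$. With three or more levels they determine only one linear combination of $\delta$. Theorem 4.1 shows that no estimator avoids the resulting extra term.

## 5. Lower Bound without Conditional Independence

Let $\mathcal Q(K,\mu,b)$ be defined like $\mathcal P(K,\mu,b)$, but without (B.1) and with $X$ uniform on its levels. Put $s^2=\operatorname{Var}(X)$. When there is no effect, the linearization variance of the internal-sample estimator is
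$$
V_{s_1}=\{n_1\mu(1-\mu)s^2\}^{-1}.
$$

**Theorem 5.1 (Limit on estimators that do not use the assumption).** *The following bounds hold for every external sample size.*

*(a) Every estimator has error at least $c_1\min\{b,(\mu n_1)^{-1/2}\}$, with probability at least $1/4$, at some member of $\mathcal Q(K,\mu,b)$.*

*(b) If $b\to0$ and $\mu n_1b^2\to\infty$, then*
$$
\inf_{\widehat\beta}\ \sup_{P\in\mathcal Q(K,\mu,b)}E(\widehat\beta-\beta)^2\ \ge\ \frac{\{1-o(1)\}\,V_{s_1}}{1+C\min(1,n_1/K)} .
$$

The theorem applies to both calibration estimators of Lu and Wang, whatever learning method supplies the predictor. When $K/n_1\to\infty$, part (b) leaves them no guaranteed gain at all. This holds for every fixed $\rho<1$, however close to one.

## 6. An Example

Take $n_1=n$, $n_2=n^4$, $\mu=n^{-1/2}$ and a fixed $b$. Table 1 evaluates the rates above.

**Table 1.** Squared minimax rates in the example.

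| $K$ | Without (B.1) | With (B.1), $J\ge3$ | With (B.1), $J=2$ |
|---|---|---|---|
| $n$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-1}$ |
| $n^{5/4}$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-1}$ |
| $n^{3}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ |
| $n^{15/4}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| $n^{4}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The gain in the fourth row occurs although the covariate cannot be predicted.

**Proposition 6.1 (No learnable predictor).** *For $J=2$ there is a prior on $\mathcal P(K,\mu,b)$, with $b(P)\ge c_1b$, under which every predictor $\widehat f$ built from both surveys satisfies*
$$
E\big[\operatorname{Corr}_P^2\{X,\widehat f(Z)\}\big]\le C(n_1+\mu b^2n_2)/K .
$$
*The correlation is taken over the population, and is zero for a constant predictor.*

In the fourth row this bound is $O(n^{-1/4})$. Algorithm 1 nevertheless improves the squared rate by the factor $n^{1/4}$.

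## 7. Discussion

For a categorical expensive covariate, better prediction alone improves the worst-case performance of calibration by at most a constant factor. The conditional independence assumption already present in that framework can improve the rate, and Corollary 4.2 says exactly when.

The results have several limitations. First, the matching estimator relies on (B.1), whereas calibration does not. By Theorem 5.1, any estimator with a faster rate must rely on some such restriction.

Second, the number of covariate levels is fixed. Some restriction of this kind is necessary. Replacing $X$ by $X+\varepsilon Z$, for tiny $\varepsilon$, makes (B.1) hold trivially, adds no information, and barely changes $\beta$. A similar encoding underlies the hardness result of Shah and Peters (2020).

Third, the upper bound is a rate in probability. We have not optimized its constants, studied its finite-sample behavior or constructed confidence intervals.

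---

# Supplementary Materials

## S1. Proofs of the Upper Bounds

### S1.1 Smoothness of the target

We allow groups $l$ with shares $w_l$, as in Corollary 3.2. Theorem 3.1 has one group. Write the covariate probabilities as $p_{lj}$ and the risks as $\mu v_{lj}$, where
$$
v_{lj}=\bar v_l+h_{lj}-\sum_ip_{li}h_{li},\qquad h_{l0}=0 .
$$
With one group, $\bar v=1$ and $h=\delta/\mu$.

Write the intercepts as $\log\mu+\gamma_l$, and let $\eta_{lj}=\gamma_l+\beta x_j$. The working coefficients maximize
$$
\sum_{l,j}w_lp_{lj}\big\{v_{lj}\eta_{lj}-\mu^{-1}\log(1+\mu e^{\eta_{lj}})\big\},
$$
which extends analytically to $\mu=0$. Suppose that $\mu\ge0$, that $w,p,v>0$, and that $\mu v<1$. Each summand then has negative second derivative and tends to $-\infty$ as $|\eta_{lj}|\to\infty$. The map $(\gamma,\beta)\mapsto\eta$ is injective. Hence the maximizer is unique, and it is smooth by the implicit function theorem.

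Condition (B.3) confines the parameters to a compact subset of this region, which is stable under shrinking $h$ to zero. At $h=0$ we have $\beta=0$ identically. Therefore $\beta$ and its derivatives in $(w,p,\bar v)$ are $O(|h|)$. For any second table within a fixed small distance,

$$
|\beta'-\beta|\le C\big\{|h'-h|+|h|\,(|w'-w|+|p'-p|+|\bar v'-\bar v|)\big\}. \tag{S1}
$$

We also need one derivative. Take one group, uniform $X$, and risks $\mu\{1+tg(x_j)\}$. Differentiating (1) gives

$$
\frac{d\beta}{dt}\Big|_{t=0}=\frac{\operatorname{Cov}\{X,g(X)\}}{(1-\mu)s^2}. \tag{S2}
$$

### S1.2 The three matched sums

Put
$$
\alpha=\nu_1^{-1/2},\qquad\tau=(\mu/\nu_2)^{1/2},\qquad e=\tau+|\delta|\alpha+\sqrt K\alpha\tau .
$$
Since $\epsilon^2\ge1/(\mu\nu_2)$, we have $\mu\nu_2\to\infty$. By (A.2) and (B.3),

$$
\widehat\mu-\mu=O_p(\tau)=o_p(\mu),\qquad\widehat p-p=O_p(\alpha),\qquad\widehat\delta_I-\delta=O_p(\sqrt\mu\,\alpha). \tag{S3}
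$$

For the last bound, apply (A.2) to $(Y-\mu_j)\mathbf 1\{X=x_j\}$.

**Lemma S1.** *If $K\le\nu_2$, then $\|S\|$ and $\|S^{-1}\|$ are $O_p(1)$, and*
$$
\begin{aligned}
S_{XX}&=S+O_p(\alpha+\sqrt K\alpha^2),\\
S_{XY}&=S\delta+O_p(e),\\
S_{YY}&=\delta^\top S\delta+O_p(|\delta|\tau+\sqrt K\tau^2).
\end{aligned}
$$

*Proof. The weights.* If $q_z>0$, Chebyshev's inequality gives $\Pr(\widehat P_{2l}1_z<q_z/2)\le4C_0/(\nu_2q_z)$. We have $\omega_zq_z\le2$ unless this event occurs for both $l=3$ and $l=4$. Also, $\omega_z\le K$ always. By independence,
$$
E(\omega_zq_z)^2\le4+16C_0^2K^2/\nu_2^2\le C .
$$
Together with (A.2) for $g=1$, this gives

$$
\Gamma:=\sum_z(K^{-1}+q_z)(\omega_zq_z)^2=O_p(1),\qquad\sum_z\omega_z^{-1}=O_p(1). \tag{S4}
$$

We use only (S4) and the independence of $\omega$ from the other four replicates. Both also hold for the alternative weights in Section 3.

*The matrix $S$.* Since $|a_{zj}|\le q_z$, we have $\|S\|\le d\sum_z\omega_zq_z^2\le d\sqrt\Gamma$. For a unit vector $v$, let $g=v^\top D$. Then $|g|\le1$ and $\operatorname{Var}(g)\ge\sum_{j\ge1}p_0p_jv_j^2\ge c^2$. By (B.2),
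$$
\sum_z|v^\top a_z|=E\big|E(g\mid Z)-Eg\big|\ge\tfrac12\operatorname{Var}\{E(g\mid Z)\}\ge\rho^2c^2/2 .
$$
The Cauchy–Schwarz inequality gives $v^\top Sv\ge(\rho^2c^2/2)^2/\sum_z\omega_z^{-1}$. Hence $\|S^{-1}\|=O_p(1)$.

*Linear errors.* In step c, truncate $\widehat P_{1l}D_j$ at $1$ and $\widehat P_{2l}Y$ at $2\mu$. With probability tending to one, this changes nothing. Let $W$ be $D_j$ or $Y$, and let $\widetilde w$ be its truncated mean in a replicate $\widehat P$. For a function $g$ of $Z$, the error in the estimated covariance of $W$ and $g$ is
$$
(\widehat P-P)(Wg)-\widetilde w\,(\widehat P-P)g-(\widetilde w-PW)\,Pg .
$$
Write $\|g\|^2=\sum_zq_zg_z^2$. By (B.1) and $\mu_j\le\mu/c$, we have $P(Yg^2)\le(\mu/c)\|g\|^2$. Thus (A.2) yields

$$
E\Big\{\sum_zg_z(\widehat a_{zj}^{(l)}-a_{zj})\Big\}^2\le C\alpha^2\|g\|^2,\qquad
E\Big\{\sum_zg_z(\widehat r_z^{(l)}-r_z)\Big\}^2\le C\tau^2\|g\|^2. \tag{S5}
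$$

*Products.* Condition on $\omega$. Let $f+\xi$ and $f'+\xi'$ be independent vectors indexed by $z$, where $f,f'$ are fixed, $|f_z|\le\kappa q_z$ and $|f'_z|\le\kappa'q_z$. Suppose that $\xi$ and $\xi'$ obey bounds of the form (S5), with factors $t^2$ and $t'^2$.

Taking $g=\omega f$ shows that $\sum_z\omega_zf_z\xi'_z$ has second moment at most $\kappa^2t'^2\Gamma$. The other linear term is bounded in the same way. Conditioning also on $\xi'$, and then using $E\xi_z'^2\le t'^2q_z$, gives
$$
E\Big(\sum_z\omega_z\xi_z\xi'_z\Big)^2\le t^2\sum_zq_z\omega_z^2E\xi_z'^2\le Kt^2t'^2\Gamma .
$$
The weighted product therefore has error $O_p(\kappa t'+\kappa't+\sqrt Ktt')$. Apply this entrywise, with $(\kappa,t)=(1,C\alpha)$ for $\widehat a$ and $(\kappa,t)=(\sqrt d|\delta|,C\tau)$ for $\widehat r$. By (2), this proves the three expansions. ∎

### S1.3 Proof of Theorem 3.1

We first show that $\widehat\delta-\delta=O_p(\mu\epsilon)$. If $K>\nu_2$, then $\epsilon^2=1/(\mu\nu_1)$ and (S3) suffices. Suppose therefore that $K\le\nu_2$. A bound $A=O_p(B)$ on an event will mean $|A|\le RB$ on that event, with $R$ bounded in probability.

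*The estimator $\widehat\delta_F$.* We claim that

$$
\|\widetilde S^{-1}\|=O_p(1),\qquad\|I-\widetilde S^{-1}S\|=O_p(u). \tag{S6}
$$

If $u=1$, this follows from $\|\widetilde S^{-1}\|\le1$. If $u<1$, Lemma S1 gives $\Delta:=\|S_{XX}-S\|=O_p(u)$. The symmetrized matrix has no eigenvalue below $-\Delta$, so $\|\widetilde S-S\|\le u+2\Delta=O_p(u)$. Since $\|\widetilde S^{-1}\|\le1/u$, we get $\|\widetilde S^{-1}S\|=O_p(1)$. Multiplying by $S^{-1}$ gives the first part of (S6). The second follows from $I-\widetilde S^{-1}S=\widetilde S^{-1}(\widetilde S-S)$.

By (S6) and Lemma S1,

$$
\widehat\delta_F-\delta=O_p(e+u|\delta|),\qquad|\delta|=O_p(|S_{XY}|+e),\qquad|S_{XY}|=O_p(|\delta|+e). \tag{S7}
$$

*Two levels.* The definitions of $u$ and $\lambda$ give $u\lambda=O_p\{\tau(1+2\sqrt K\alpha)\}=O_p(e)$. On the event $|S_{XY}|\le\lambda$, (S7) therefore gives $u|\delta|=O_p(e)$, and so $\widehat\delta-\delta=O_p(e)$.

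Now consider the event $|S_{XY}|>\lambda$. We have $e=O_p(\lambda)+|\delta|\alpha$, so (S7) gives $|\delta|=O_p(|S_{XY}|+|\delta|\alpha)$. Since $\alpha\to0$, it follows that $|\delta|=O_p(|S_{XY}|)$. By Lemma S1,
$$
\Big|\frac{S_{YY}}{S_{XY}}-\delta\Big|=\frac{O_p(|\delta|e+\sqrt K\tau^2)}{|S_{XY}|}=O_p\Big(e+\frac{\sqrt K\tau^2}{\lambda}\Big)=O_p(e),
$$
where the last step uses $1/\lambda=O_p(\alpha/\tau)$.

*Three or more levels.* When $\widehat\delta_F$ is selected, (S7) and the selection rule give $u|\delta|=O_p(\sqrt\mu\alpha+e)$. When $\widehat\delta_I$ is selected, they give $\sqrt\mu\alpha=O_p(u|\delta|+e)$. In both cases,
$$
\widehat\delta-\delta=O_p\big(e+\min\{u|\delta|,\sqrt\mu\,\alpha\}\big).
$$

*Conclusion.* We have $|\delta|\le C\mu b$ and $u|\delta|\le e+\sqrt K\alpha^2|\delta|$. Also $e\le C\sqrt\mu\alpha$, because $\max(\nu_1,K)\le\nu_2$. Comparison with (3) gives $\widehat\delta-\delta=O_p(\mu\epsilon)$ for every $J$.

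Since $\epsilon\to0$, the table in step f is valid, and close enough for (S1), with probability tending to one. By (S1) and (S3),
$$
\widehat\beta_{\rm m}-\beta=O_p\big\{\epsilon+b\alpha+b(\mu\nu_2)^{-1/2}\big\}=O_p(\epsilon).\qquad∎
$$

### S1.4 Proof of Corollary 3.2

Let $I_l$ indicate level $l$ of $X_1$, and let $P_l$ be the distribution in that level. A replicate estimates $P_lg$ by $\widehat P(gI_l)/\widehat PI_l$. With probability tending to one, the denominator equals $\widetilde w_l=\max(\widehat PI_l,c/2)$. With this denominator the error is
$$
\big\{(\widehat P-P)(gI_l)+(w_l-\widetilde w_l)P_lg\big\}/\widetilde w_l ,
$$
whose second moment is at most $16C_0c^{-2}P_lg^2/\nu_k$. Thus (A.1)–(A.2) hold in each level, with a larger constant. Section S1.3 estimates each level's risk differences with error $O_p(\mu\epsilon)$. The shares have error $O_p(\alpha)$, and (S1) completes the proof. ∎

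## S2. Proofs of the Lower Bounds

We use Le Cam's method with Pinsker's inequality (Tsybakov, 2009, Chapter 2), in the following form. Suppose that $\beta$ is constant under each of two priors, with values at least $2x$ apart. If the resulting data distributions have Kullback–Leibler divergence $\mathrm{KL}\le1/2$, then every estimator errs by at least $x$, with probability at least $1/4$, at some population in their supports. Our priors use hidden signs, as in Paninski (2008).

### S2.1 The populations

Let $H=\lfloor K/J\rfloor\ge K/(2J)$ and $m=(1+\rho)/2$. Let $Z=(B,G)$ be uniform on $\{1,\dots,H\}\times\{0,\dots,d\}$, and call $B$ the block.

Choose $\phi:\{0,\dots,d\}\to\mathbb R^d$ whose coordinates, together with the constant $1$, are orthonormal under the uniform distribution. Take
$$
\phi_1(j)=\sqrt{J/2}\,(\mathbf 1\{j=1\}-\mathbf 1\{j=0\}).
$$
Then $\phi(i)^\top\phi(j)=J\mathbf 1\{i=j\}-1$. Exchanging levels $0$ and $1$ changes the sign of $\phi_1$ and fixes the other coordinates.

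For signs $\sigma_1,\dots,\sigma_H$, put $T=(\sigma_B\phi_1(G),\phi_2(G),\dots,\phi_d(G))^\top$. This vector is uniform on the $J$ values of $\phi$, so it has mean zero and identity covariance. For a vector $\theta$ and a matrix $M$, define

$$
P(X=x_j\mid Z)=\frac{1+\phi(j)^\top MT}{J},\qquad P(Y=1\mid X=x_j,Z)=\mu\{1+\theta^\top\phi(j)\}. \tag{S8}
$$

We require $\|M-mI\|\le(1-m)/(2d)$ and $|\theta|\le\theta_0b$, where $\theta_0$ is a sufficiently small constant.

The first probability in (S8) is then at least $(1-m)/(2J)$, and $X$ is uniform. For $g(x_j)=v^\top\phi(j)$,
$$
\operatorname{Var}\{E(g\mid Z)\}=|M^\top v|^2\ge\rho^2|v|^2 .
$$
Moreover, $|\theta|\le b(P)\le\sqrt d|\theta|$. Hence $P\in\mathcal P(K,\mu,b)$. The external survey observes

$$
P(Y=1\mid Z)=\mu\{1+(M^\top\theta)^\top T\}. \tag{S9}
$$

The slope depends only on $\mu$ and $\theta$. Since $x_1\ne x_0$, (S2) and smoothness show that $\partial\beta/\partial\theta_1$ has constant sign and magnitude at least $c_1$, once $\theta_0$ is small. Thus, with $\mathbf e_i$ denoting the coordinate vectors,

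$$
|\beta(\theta+t\mathbf e_1)-\beta(\theta)|\ge c_1|t| \tag{S10}
$$

within the allowed range.

### S2.2 Divergence bounds

Give the signs independent uniform priors. Each $(\theta,M)$ then defines a mixture distribution for the data of both surveys.

**Lemma S2.** *(a) For $(t\mathbf e_1,mI)$ and $(-t\mathbf e_1,mI)$,*
$$
\mathrm{KL}\le C\mu t^2\{n_1+n_2\min(1,n_1/H)\}.
$$
*(b) Suppose that $M^\top\theta=M'^\top\theta'=v$, and that $M-M'$ vanishes outside its first column. For $(\theta,M)$ and $(\theta',M')$,*
$$
\mathrm{KL}\le Cn_1\Big[\mu|\theta-\theta'|^2+\|M-M'\|^2\min\Big\{1,\frac{n_1+\mu v_1^2n_2}{H}\Big\}\Big].
$$

*Proof.* Revealing signs cannot decrease the divergence. Condition on all sampled values of $Z$. They have the same law under both hypotheses and are independent of the signs. The blocks are then independent.

We bound each record's divergence by its chi-squared divergence. Two outcome probabilities in (S8) or (S9) that differ by $\mu x$ contribute at most $C\mu x^2$. Two covariate distributions whose probabilities differ by at most $x$ contribute at most $Cx^2$.

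(a) Reveal the sign of every block containing an internal respondent. In each other block, (S9) shows that replacing $t$ by $-t$ is the same as flipping the hidden sign. Those blocks contribute zero. Each respondent in a revealed block contributes at most $C\mu t^2$. The expected number of such respondents is at most $n_1+n_2\min(1,n_1/H)$.

(b) By (S9), the signs and the external data have the same joint law under both hypotheses. Let $\bar\sigma_i$ be the posterior mean of $\sigma_i$ given the external data.

By Pinsker's inequality, $E\bar\sigma_i^2$ is at most twice the mutual information between $\sigma_i$ and the external data in block $i$. By convexity, that information is at most the larger of the two divergences between the block's laws under opposite signs. Each external respondent adds at most $C\mu v_1^2$ to these divergences, and the block contains $n_2/H$ such respondents on average. Hence

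$$
E\bar\sigma_i^2\le C\mu v_1^2n_2/H. \tag{S11}
$$

Now reveal the sign of every block with at least two internal respondents. Given the external data and the revealed signs, the internal records are independent.

For a respondent who is the only internal one in block $i$, the covariate follows (S8) with $\sigma_i$ replaced by $\bar\sigma_i$. Only the first columns of $M$ and $M'$ differ, so this covariate contributes at most $C\|M-M'\|^2\bar\sigma_i^2$. In a revealed block, the covariate contributes at most $C\|M-M'\|^2$. A given internal respondent lies in a revealed block with probability at most $n_1/H$. In either case, the outcome given the covariate contributes at most $C\mu|\theta-\theta'|^2$. Summing and using (S11) proves (b). ∎

### S2.3 Proof of Theorem 4.1

Put $A=\min\{b^2,1/(\mu n_1)\}$ and $h=\theta_0b/2$. In each comparison below, the constant $\kappa>0$ is small enough that the parameters are allowed and $\mathrm{KL}\le1/2$. The separation of the slopes follows from (S10).

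*First comparison.* In Lemma S2(a), take
$$
t^2=\kappa\min\Big\{A,\ \frac1{\mu n_2}+\frac H{\mu n_1n_2}\Big\}.
$$
The squared separation is at least $c_1t^2$.

*Second comparison.* Take
$$
\theta=h\mathbf e_1,\quad M=mI,\qquad\theta'=(1+t)h\mathbf e_1,\quad M'=mI-\frac{mt}{1+t}\mathbf e_1\mathbf e_1^\top .
$$
Both pairs give $v=mh\mathbf e_1$. By Lemma S2(b),

$$
\mathrm{KL}\le Cn_1t^2\big[\mu b^2+\min\{1,(n_1+\mu b^2n_2)/H\}\big]. \tag{S12}
$$

The choice $t^2=\kappa/n_1$ gives squared separation at least $c_1b^2/n_1$.

*Third comparison, for $J\ge3$.* Take
$$
\theta=h\mathbf e_2,\quad M=mI,\qquad\theta'=h(\mathbf e_2+t\mathbf e_1),\quad M'=m(I-t\mathbf e_2\mathbf e_1^\top).
$$
Both pairs give $v=mh\mathbf e_2$. Now $v_1=0$, so the external survey carries no information about the signs. Lemma S2(b) gives $\mathrm{KL}\le Cn_1t^2(\mu b^2+n_1/H)$. The choice
$$
t^2=\kappa\min\{1,\ 1/(\mu b^2n_1),\ H/n_1^2\}
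$$
gives squared separation at least $c_1\min\{A,b^2H/n_1^2\}$.

Since $H\ge K/(2J)$, the largest of these squared separations is at least $c_1\min\{b^2,\epsilon^2(n_1,n_2)\}$. This proves the first assertion.

For the second assertion, suppose that $\mu b^2n_2\ge n_1$. Then (S12) permits
$$
b^2t^2=\kappa\min\Big\{A,\ \frac{b^2}{n_1}+\frac H{\mu n_1n_2}\Big\}.
$$
Also $1/(\mu n_2)\le b^2/n_1$. The second and third comparisons therefore give the whole bound, and all their populations have $b(P)\ge h$. ∎

### S2.4 Proof of Theorem 5.1

Keep $Z=(B,G)$ and $m$, but let the $\sigma_i$ be independent uniform shifts modulo $J$. Let $Y$ have mean $\mu$ and be independent of $Z$. Put
$$
W=\frac{Y-\mu}{1-\mu},\qquad\psi_j=\frac{x_j-J^{-1}\sum_ix_i}{s}.
$$
Then $|W|\le1$, $EW^2=\mu/(1-\mu)$ and $|\psi_j|\le\sqrt d$. For $|t|\le(1-m)/(2\sqrt d)$, define
$$
Q_t(X=x_j\mid Y,Z)=\frac{1-m+tW\psi_j}{J}+m\,\mathbf 1\{j\equiv G+\sigma_B \bmod J\}.
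$$
These probabilities are at least $(1-m)/(2J)$. The covariate is uniform, (B.2) holds with $m$ in place of $\rho$, and $\mu_j=\mu(1+t\psi_j)$. Thus $Q_t\in\mathcal Q(K,\mu,b)$ when also $|t|\le b/\sqrt d$. The law of the external data depends on neither $t$ nor the shifts. By (S2), $\beta'(0)=1/\{(1-\mu)s\}$.

(a) For fixed shifts, the divergence between the data under $Q_t$ and $Q_0$ is at most $Cn_1\mu t^2$. Apply Le Cam's method with $t^2=\kappa\min\{b^2,1/(\mu n_1)\}$.

(b) Let $|t|\le h:=b/\sqrt d\to0$, and reveal the shifts of blocks with at least two internal respondents. For a respondent in an unrevealed block, averaging over the shift gives covariate probabilities $(1+tW\psi_j)/J$. The expected Fisher information of that record is $\{1+o(1)\}\mu/(1-\mu)$. A record in a revealed block has information at most $C\mu/(1-\mu)$. Uniformly in $t$, the total information satisfies
$$
I(t)\le\frac{n_1\mu}{1-\mu}\big\{1+o(1)+C\min(1,n_1/K)\big\}.
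$$
Give $t$ the squared-cosine prior on $[-h,h]$, whose Fisher information is less than $10/h^2$. The van Trees inequality (Gill and Levit, 1995) gives, for every estimator,
$$
E\{\widehat\beta-\beta(t)\}^2\ge\frac{\{E\beta'(t)\}^2}{EI(t)+10/h^2}.
$$
Here $\beta'(t)=\{1+o(1)\}\beta'(0)$ by Section S1.1, and $h^{-2}=o(n_1\mu)$. Substitution proves the claim. ∎

### S2.5 Proof of Proposition 6.1

Use (S8) with $J=2$, $M=m$, $\theta=\theta_0b$ and uniform signs. For a nonconstant predictor, put
$$
f_i=\frac{\widehat f(i,1)-\widehat f(i,0)}{2\,\operatorname{sd}\{\widehat f(Z)\}}.
$$
Then $H^{-1}\sum_if_i^2\le1$, and the squared correlation is $m^2(H^{-1}\sum_i\sigma_if_i)^2$.

Given both surveys, the signs are independent, with posterior means $\widetilde\sigma_i$. By the Cauchy–Schwarz inequality, the posterior mean of the squared correlation is at most $H^{-1}\sum_i\widetilde\sigma_i^2+H^{-1}$. A block contains an internal respondent with probability at most $n_1/H$, and otherwise $\widetilde\sigma_i=\bar\sigma_i$. The result follows from (S11). ∎
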